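# Sharp Last-Iterate Exponents for Randomized Kaczmarz and SGD with Non-Identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the last-iterate convergence exponent of Kaczmarz-type methods whose steps are independent and share a mean, but need not share a distribution. These are the rank-one *stochastic contraction processes* of Dereziński and Dong, who proved the rate $O(1/T^{0.751})$, showed that their argument cannot reach the exponent $0.753$, and later obtained $O(1/T)$ for i.i.d. steps. We show that the worst-case rate is $1/T^{\alpha_\star+o(1)}$, where $\alpha_\star\in(0.77,0.78]$ is given by a one-dimensional variational problem. The lower bound comes from Randomized Kaczmarz on a diagonal system with $O(\log T)$ unknowns, whose block Hadamard preprocessing is changed $O(\log T)$ times. We also find the exact exponent for every polynomial bound on the rank or the dimension.

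## 1 Introduction

Randomized Kaczmarz (Strohmer and Vershynin, 2009) solves a consistent linear system by projecting onto one random equation at a time. It is the basic example of stochastic gradient descent (SGD) with the greedy step size in the interpolation regime. Bounds on its last iterate that are free of condition numbers are recent: Evron et al. (2025) obtained $O(1/T^{1/4})$, Attia et al. (2025) obtained $O(1/T^{1/2})$, and Dereziński and Dong (2026a) obtained $O(1/T^{0.751})$.

The last of these results holds for every stochastic contraction process, that is, whenever the steps are independent positive semidefinite (psd) contractions with a common mean. It therefore survives changes in the data distribution that preserve the covariance, and changes in the orthogonal preprocessing of a linear system. Dereziński and Dong showed that the recursion in their proof cannot give the exponent $0.753$, but this does not exhibit a slow process. For i.i.d. steps they subsequently proved the optimal rate $O(1/T)$ (Dereziński and Dong, 2026b). Thus, for single-equation steps with a common mean, the literature leaves the exponent anywhere between $0.751$ and $1$. (Appendix A discusses other related work.)

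**Our contributions.** We construct slow processes and prove that no slower ones exist:

> *For independent rank-one steps with a common mean, the worst-case error of the last iterate is $1/T^{\alpha_\star+o(1)}$, where $0.77<\alpha_\star\le0.78$.*

So the barrier at $0.753$ can be passed for Kaczmarz steps, but by less than $0.03$, and the i.i.d. rate fails by a polynomial factor. The examples have dimension $O(\log T)$, which we show is the smallest possible order. For steps of rank at most $T^\sigma$ we find the exact exponent $\alpha(\sigma)$.

**Overview of our techniques.** The lower bound groups the coordinates into cells and mixes each cell with a Hadamard matrix. The cells are redrawn at geometrically spaced times before the horizon, so that error is handed from slow directions to fast ones. The best shape of a cell solves a concave maximization problem. For the upper bound, we track a high moment of the error matrix compressed to the sampled subspace. Lieb's concavity theorem removes the off-diagonal entries, and what remains is the same maximization problem. A minimax argument shows that the two bounds meet.

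## 2 Main Result and Its Implications

We write $\preceq$ for the Loewner order and $\|x\|_M^2=x^\top Mx$. Initial vectors are deterministic.

**Definition 1** (Dereziński and Dong, 2026a). A *stochastic contraction process* with average rate $\bar M$ is a sequence $\Delta_{t+1}=(I-M_t)\Delta_t$ in $\mathbb R^n$, where the $M_t$ are independent, $0\preceq M_t\preceq I$, and $\mathbb E M_t=\bar M$.

**Definition 2.** For a function $u\ge0$ on $(0,\infty)$ and real $q,\beta$, let
$$J(u;q,\beta)=\iint_{\substack{0<s<t\\ u(s)u(t)>0}}e^{-2(t-s)}\Big(\frac ts\Big)^{\beta}u(t)^{1-q}\,u(s)^q\,ds\,dt .$$
For $0<q<1$ and $\beta\ge0$, let $\Lambda(q,\beta)$ be the supremum of $J(u;q,\beta)$ over probability densities $u$. For $\sigma\ge0$, set
$$\alpha(\sigma)=\sup\{\beta-q\sigma:\ \Lambda(q,\beta)<1\},\qquad \alpha_\star=\alpha(0).$$

**Theorem 3** (Lower bound). *Let $\sigma\ge0$ and $\alpha>\alpha(\sigma)$. There are $c,C>0$ such that for every $T\ge C$, some stochastic contraction process in dimension at most $CT^\sigma\log T$ has $\|\Delta_0\|=1$ and*
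$$\mathbb E\|\Delta_T\|_{\bar M}^2\ge \frac{c}{T^{\alpha}} .$$
*Its matrices $M_t$ are orthogonal projections of a common rank $r\le T^\sigma$, and their distribution changes at most $C\log T$ times.*

**Theorem 4** (Matching upper bound). *If $\Lambda(q,\beta)<1$, there is $C=C(q,\beta)$ such that every stochastic contraction process satisfies, for all $T\ge1$,*
$$\mathbb E\|\Delta_T\|_{\bar M}^2\le C\,\frac{(\operatorname{tr}\bar M)^q}{T^\beta}\,\|\Delta_0\|^2 .$$

The trace of a contraction is at most its rank. Hence the worst-case error over processes of rank at most $T^\sigma$, with $\|\Delta_0\|=1$, is $T^{-\alpha(\sigma)+o(1)}$.

To compare with the earlier barrier, consider the function used by Dereziński and Dong (2026a) and its threshold:
$$L_\beta(t)=\int_0^te^{-2(t-s)}(t/s)^\beta\,ds,\qquad \bar\alpha=\max\{\beta:\ \sup\nolimits_t L_\beta(t)\le1\}.$$
Their Appendices F and G show that $0.751\le\bar\alpha\le0.753$.

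**Proposition 5.** *(i) We have $\Lambda(0.05,\,0.77)<1$ and $0.77<\alpha_\star\le0.78$.*

*(ii) We have $\alpha(\sigma)>\bar\alpha$ for every $\sigma\ge0$, and $\alpha(\sigma)\to\bar\alpha$ as $\sigma\to\infty$.*

Part (ii) is proved in Appendix B and part (i) in Appendix C.

**Remark 6.** The process in Theorem 3 depends on $T$, as it must, since a fixed finite-dimensional process eventually converges exponentially fast. It is also necessarily not i.i.d., so the lower bound does not apply to Randomized Kaczmarz with a fixed list of equations and fixed probabilities.

### 2.1 Implications for SGD with Greedy Step Size

Consider noiseless regression with independent features $a_t$ satisfying $\|a_t\|\le1$ and $\mathbb E\,a_ta_t^\top=\Sigma$. The risk $f(x)=\frac12\|x-x^*\|_\Sigma^2$ is the same at every step. Greedy-step SGD is the process with $\Delta_t=x_t-x^*$ and $M_t=a_ta_t^\top$, and $\operatorname{tr}\Sigma\le1$. The two theorems with $\sigma=0$ give the following.

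**Corollary 7.** *Over all such problems with $\|x_0-x^*\|=1$, the supremum of $\mathbb E f(x_T)$ is $T^{-\alpha_\star+o(1)}$.*

### 2.2 Key Example: Randomized Kaczmarz with Changing Preprocessing

Let $Ax=b$ have a solution $x^*$, and fix orthogonal matrices $Q_0,Q_1,\dots$ At time $t$, take one Kaczmarz step on the equivalent system $Q_tAx=Q_tb$, choosing a row with probability proportional to its squared norm. The average rate is $A^\top A/\|A\|_F^2$ for every $Q_t$.

**Corollary 8.** *Fix $\epsilon>0$. For every system and every sequence $(Q_t)$,*
$$\mathbb E\|Ax_T-b\|^2\le C_\epsilon\,\frac{\|A\|_F^2\,\|x_0-x^*\|^2}{T^{\alpha_\star-\epsilon}} .$$
*Conversely, for all large $T$ there is a diagonal system with $O_\epsilon(\log T)$ unknowns and $x_0\ne x^*$ for which*
$$\mathbb E\|Ax_T-b\|^2\ge c_\epsilon\,\frac{\|A\|_F^2\,\|x_0-x^*\|^2}{T^{\alpha_\star+\epsilon}} .$$
*Here $Q_t$ changes $O_\epsilon(\log T)$ times, and up to a permutation each $Q_t$ is block diagonal with normalized Hadamard blocks.*

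The example is identified after Lemma 11. It also applies to Randomized Coordinate Descent (Leventhal and Lewis, 2010) in a changing orthonormal basis, because coordinate descent on a positive definite matrix $A$ is Kaczmarz on $A^{1/2}$ in the variable $A^{1/2}(x-x^*)$.

### 2.3 Further Implications for the Role of Dimension

The function $\alpha(\sigma)$ is a supremum of affine functions with slopes in $(-1,0)$, so it is continuous. Apply Theorem 4 with $\operatorname{tr}\bar M\le n$, and Theorem 3 with a slightly smaller $\sigma$.

**Corollary 9.** *For $\sigma>0$, the worst-case error over all processes in dimension at most $T^\sigma$, with $\|\Delta_0\|=1$, is $T^{-\alpha(\sigma)+o(1)}$.*

All of our proofs use the backward recursion of Dereziński and Dong (2026a). Fix $T$, put $M^{(t)}=M_{T-1-t}$, and define
$$N_0=\bar M,\qquad N_{t+1}=\mathbb E\big[(I-M^{(t)})N_t(I-M^{(t)})\big].$$
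Independence gives $\mathbb E\|\Delta_T\|_{\bar M}^2=\Delta_0^\top N_T\Delta_0$. Separating the mean,
$$N_{t+1}=(I-\bar M)N_t(I-\bar M)+\mathbb E\big[(M^{(t)}-\bar M)N_t(M^{(t)}-\bar M)\big].\tag{1}$$
Every $M_t$ vanishes almost surely on $\ker\bar M$, so we may assume $\bar M=\operatorname{diag}(\rho_k)$ with $\rho_k\in(0,1]$.

The next bound shows that the rate is $T^{-1+o(1)}$ in dimension $o(\log T)$. The size of the system in Corollary 8 therefore has optimal order.

**Theorem 10.** *Every stochastic contraction process in $\mathbb R^n$ satisfies $\mathbb E\|\Delta_T\|^2_{\bar M}\le\frac{2^n-1}{T+1}\|\Delta_0\|^2$.*

*Proof.* Order $\rho_1\ge\dots\ge\rho_n$. Since $\mathbb E(M_t-\bar M)^2\preceq\bar M-\bar M^2$, equation (1) gives $N_t\preceq\operatorname{diag}(\lambda_{k,t})$, where
$$\lambda_{k,0}=\rho_k,\qquad\lambda_{k,t+1}=(1-\rho_k)^2\lambda_{k,t}+\rho_k(1-\rho_k)\mu_t,\qquad\mu_t=\max_k\lambda_{k,t}.$$
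We have $\lambda_{k,t+1}\le(1-\rho_k)\mu_t$, with equality when $\lambda_{k,t}=\mu_t$. Hence $\mu_t$ is nonincreasing, and the largest maximizing index $k_t$ is nondecreasing.

The nonnegative ratio $\lambda_{k,t}/\rho_k$ starts at $1$. At step $t$ it grows by at most $\mu_t$, and it falls by exactly $\mu_t$ if $k=k_t$. So the sums $m_k=\sum_{t:\,k_t=k}\mu_t$ satisfy $m_k\le1+m_1+\dots+m_{k-1}$. It follows that $(T+1)\mu_T\le\sum_km_k\le2^n-1$. ∎

## 3 Lower Bound via Hadamard Cells

We begin with a family of processes whose recursion can be computed exactly. For a set $\Gamma$ of coordinates, call $\rho(\Gamma)=\sum_{k\in\Gamma}\rho_k$ its weight.

**Lemma 11.** *Let $\rho_1,\dots,\rho_n\in(0,1]$ have integer sum $r$. For $0\le t<T$, let $\mathcal P_t$ partition the coordinates into cells of weight at most $1$ whose sizes are powers of two. Let $\mathcal P_t(k)$ be the cell containing $k$. There is a process of rank-$r$ projections with $\bar M=\operatorname{diag}(\rho_k)$ and $N_t=\operatorname{diag}(\lambda_{k,t})$, where*
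$$\lambda_{k,t+1}=(1-2\rho_k)\lambda_{k,t}+\rho_k\,g_t(\mathcal P_t(k)),\qquad g_t(\Gamma)=\sum_{l\in\Gamma}\frac{\rho_l}{\rho(\Gamma)}\lambda_{l,t}.\tag{2}$$
*The distribution of $M^{(t)}$ depends on $t$ only through $\mathcal P_t$.*

*Proof.* Tile $[0,r)$ by half-open intervals of lengths $\rho(\Gamma)$, for $\Gamma\in\mathcal P_t$. Draw $\xi$ uniformly from $[0,1)$ and select the cells whose intervals meet $\xi+\mathbb Z$. Exactly $r$ cells are selected, and $\Gamma$ is selected with probability $\rho(\Gamma)$.

For each selected cell, draw a uniform row $(\varepsilon_k)_{k\in\Gamma}$ of a $\pm1$ Hadamard matrix of order $|\Gamma|$, and set
$$v_\Gamma=\sum_{k\in\Gamma}\varepsilon_k\sqrt{\rho_k/\rho(\Gamma)}\;e_k,\qquad M^{(t)}=\sum_{\Gamma\text{ selected}}v_\Gamma v_\Gamma^\top .$$
The vectors $v_\Gamma$ are orthonormal. Since $\mathbb E\,\varepsilon_k\varepsilon_l=\mathbf 1_{k=l}$, we have $\mathbb EM^{(t)}=\bar M$.

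If $N_t$ is diagonal, then $v_\Gamma^\top N_tv_{\Gamma'}=0$ for $\Gamma\ne\Gamma'$, and $v_\Gamma^\top N_tv_\Gamma=g_t(\Gamma)$ for every choice of signs. Thus $\mathbb E[M^{(t)}N_tM^{(t)}]$ is diagonal with entries $\rho_kg_t(\mathcal P_t(k))$, which gives (2). ∎

For $r=1$ this is the method of Section 2.2 with $A=\operatorname{diag}(\sqrt{\rho_k})$, where $Q_{T-1-t}$ acts as a normalized Hadamard matrix on each cell of $\mathcal P_t$. Indeed, each row of $Q_{T-1-t}A$ belonging to $\Gamma$ has squared norm $\rho(\Gamma)/|\Gamma|$.

Our cells will all have the same shape. A *profile* consists of a number $h>0$ and positive integers $d_m$, indexed by $-\ell\le m<\ell$, whose sum is a power of two. Given a profile and the parameters $\alpha,\sigma$, define for $m'<m$
$$\tau_m=e^{hm},\qquad\pi_m=\frac{\tau_md_m}{\sum_i\tau_id_i},\qquad\kappa_{mm'}=h\,\tau_{m'}\,e^{-2(\tau_{m+1}-\tau_{m'})},$$
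$$a_{mm'}=\pi_m\,\kappa_{mm'}\,e^{\alpha h(m-m')},\qquad Y_{mm'}=\log\frac{d_m}{d_{m'}}-\sigma h(m-m').$$
The following summation bound, proved in Section 5.1, supplies the profile that we need.

**Lemma 12.** *If $\alpha>\alpha(\sigma)$, there are a profile, numbers $R,\zeta>0$, and a continuous function $\varphi\ge0$ on $\mathbb R$ that is positive exactly on $(-R,R)$, such that*
$$\sum_{m'<m}a_{mm'}\,\varphi_\zeta(z+Y_{mm'})\ge\varphi(z)\quad\text{for all }z,\qquad\text{where }\ \varphi_\zeta(z)=\min_{|z'-z|\le\zeta}\varphi(z').$$

### 3.1 Proof of Theorem 3

Take the profile from Lemma 12. Fix an integer $y_*$ so large that, for all $m,m'$ and all positive integers $x$,
$$\lceil x/d_m\rceil\ge y_*e^{-R}\quad\Longrightarrow\quad\Big|\log\frac{\lceil x/d_{m'}\rceil}{\lceil x/d_m\rceil}-\log\frac{d_m}{d_{m'}}\Big|\le\zeta.\tag{3}$$
Let $i_0$ be a large positive integer, chosen below independently of $T$, and put $j_0=i_0+\ell$. *Epoch $j$* is the set of integers in $[e^{hj},e^{h(j+1)})$. Let $j_T$ be the epoch of $T$, assume $j_T\ge j_0$, and put $\bar y=\lceil y_*e^RT^\sigma\rceil$.

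**The construction.** The coordinates are the integer pairs $(i,x)$ with
$$i_0\le i\le j_T+\ell,\qquad1\le x\le\bar y\max_md_m,\qquad\text{and}\qquad\rho_{(i,x)}=e^{-hi}.$$
If $t$ lies in an epoch $j\ge j_0$, then $\mathcal P_t$ contains the cells
$$\Gamma_{j,y}=\big\{(j-m,\,x):\ -\ell\le m<\ell,\ \ \lceil x/d_m\rceil=y\big\},\qquad1\le y\le\bar y.$$
All other cells, including all cells before epoch $j_0$, are singletons. The cell $\Gamma_{j,y}$ has exactly $d_m$ coordinates with $i=j-m$, and they carry the fraction $\pi_m$ of its weight.

Choose $i_0$ so large that every cell has weight at most $1/4$, the total weight is at most $T^\sigma/4$, and
$$\big((e^h-1)\tau_{m'}-\rho\big)\,(1-2\rho)^{(\tau_{m+1}-\tau_{m'})/\rho}\ge\kappa_{mm'}\qquad\text{for all }\rho\le e^{-hi_0},\ m'<m.\tag{4}$$
Condition (4) holds for small $\rho$ because $e^h-1>h$. If necessary, add one singleton coordinate to round the total weight up to an integer $r\le\lceil T^\sigma/4\rceil\le T^\sigma$. Lemma 11 now gives a process with the required rank, dimension and number of changes.

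Unfolding (2) for a coordinate $k=(i,x)$ gives a sum of nonnegative terms:
$$\lambda_{k,t}=\rho_k(1-2\rho_k)^t+\sum_{s<t}\rho_k(1-2\rho_k)^{t-1-s}\,g_s(\mathcal P_s(k)).\tag{5}$$
Put $y_j=y_*e^{\sigma h(j_T-j)}$. We prove the following for $j_0\le j\le j_T$, with $c>0$ independent of $T$.

**Inductive hypothesis.** For all $y\le\bar y$ and all $t\le T$ in epoch $j$,
$$g_t(\Gamma_{j,y})\ge c\,e^{-\alpha hj}\,\varphi\big(\log(y/y_j)\big).$$

**Case 1: $j<j_0+2\ell$.** Here $t<e^{h(j_0+2\ell)}$, and every $k\in\Gamma_{j,y}$ has $e^{-h(j_0+3\ell)}\le\rho_k\le1/4$. The first term of (5) is therefore bounded below by a positive constant independent of $T$. Since $\varphi$ is bounded, the hypothesis holds for small enough $c$.

**Case 2: $j\ge j_0+2\ell$.** Let $z=\log(y/y_j)$. We may assume $|z|<R$, so that $y\ge y_*e^{-R}$. Take $k=(j-m,x)\in\Gamma_{j,y}$ and $m'<m$, and set
$$j'=j-m+m'\in[j_0,j),\qquad y'=\lceil x/d_{m'}\rceil .$$
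By (3), $\log(y'/y_{j'})$ is within $\zeta$ of $z+Y_{mm'}$.

If $y'\le\bar y$, then $k$ belongs to $\Gamma_{j',y'}$ throughout epoch $j'$, and the inductive hypothesis applies. Otherwise $y'>e^Ry_{j'}$, so $\varphi_\zeta(z+Y_{mm'})=0$. In both cases,
$$g_s(\mathcal P_s(k))\ge c\,e^{-\alpha hj'}\varphi_\zeta(z+Y_{mm'})\qquad\text{for all }s\text{ in epoch }j'.$$
Epoch $j'$ consists of the integers in $[\tau_{m'}/\rho_k,\ \tau_{m'+1}/\rho_k)$, and $t<\tau_{m+1}/\rho_k$. By (4), the coefficients in (5) sum to at least $\kappa_{mm'}$ over this epoch. Hence
$$\lambda_{k,t}\ge c\,e^{-\alpha hj}\sum_{m':\,m'<m}\kappa_{mm'}\,e^{\alpha h(m-m')}\,\varphi_\zeta(z+Y_{mm'}).$$
Averaging over the cell gives weight $\pi_m$ to this bound, and Lemma 12 completes the induction.

At the horizon we obtain $g_T(\Gamma_{j_T,y_*})\ge c\,\varphi(0)\,T^{-\alpha}$. Some coordinate $k$ has $\lambda_{k,T}$ at least this large, and we take $\Delta_0=e_k$. ∎

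## 4 Convergence Analysis via Lieb's Concavity Theorem

Fix $q,\beta$ with $\Lambda(q,\beta)<1$ and put $p=1/q$. Lemma 16(c) in Appendix B gives $\beta+q<1$. We use two classical facts.

* **Operator Jensen inequality** (Hansen and Pedersen, 2003). If $B$ and $X\succeq0$ are bounded random matrices, $\mathbb E\,BB^\top\preceq I$, and $0<\theta<1$, then $\mathbb E[BX^\theta B^\top]\preceq(\mathbb E[BXB^\top])^\theta$.
* **Lieb's concavity theorem** (Lieb, 1973). For fixed $K$, the function $(X,Z)\mapsto\operatorname{tr}(X^{1-q}KZ^qK^\top)$ is jointly concave on pairs of psd matrices.

**Lemma 13.** *For diagonal $K$ and psd $X,Z$, we have $\operatorname{tr}(X^{1-q}KZ^qK)\le\sum_kK_{kk}^2X_{kk}^{1-q}Z_{kk}^q$.*

*Proof.* The left side is unchanged when $X$ and $Z$ are conjugated by the same diagonal sign matrix. Averaging over all sign matrices replaces $X$ and $Z$ by their diagonals. By concavity, this cannot decrease the value. ∎

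Given $t_0\ge2$, $\rho\in(0,1]$, and nonnegative sequences $x,z$ indexed by $-1\le t<T$, put
$$\Sigma_\rho(x,z)=\sum_{s<t}\rho(1-\rho)^{2(t-1-s)}\Big(\frac{t+t_0}{s+t_0}\Big)^{\beta}x_t^{1-q}z_s^q .$$
Our second summation bound is proved in Section 5.2.

**Lemma 14.** *For every sufficiently small $\eta\in(0,1/8]$ there is $t_0$, independent of $T$, such that*
$$\Sigma_\rho(x,x)\le\begin{cases}(1-2\eta)\sum_tx_t&\text{if }\rho\le1-4\eta,\\[2pt](1+\eta^2)\sum_tx_t&\text{if }\rho\le1.\end{cases}$$

Fix such $\eta$ and $t_0$, with $792\,\eta^{1-q}\le1/2$. Let $S$ be the projection onto the coordinates with $\rho_k>1-4\eta$. Put $P=I-\eta S$ and $D_j=\bar M^{1/2}(I-\bar M)^j$. For sequences of psd matrices indexed by $-1\le t<T$, define
$$|X|=\sum_t(t+t_0)^{p\beta}\operatorname{tr}(\bar MX_t),\qquad\langle X,Z\rangle=\sum_t(t+t_0)^{p\beta}\operatorname{tr}\big(Z_t\,\bar M^{1/2}X_t^{1-q}\bar M^{1/2}\big),$$
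$$\mathcal K_t(Z)=\sum_{s=-1}^{t-1}D_{t-1-s}\,Z_s^q\,D_{t-1-s}\qquad(t\le T).$$

**Lemma 15.** *For all such sequences $X,Z$:*

*(a) $(1+\eta)\langle X,P\mathcal K(X)P\rangle\le(1-\eta)|X|$;*

*(b) both $\langle X,\mathcal K(Z)\rangle$ and $\langle X,P\mathcal K(Z)P\rangle$ are at most $4|X|^{1-q}|Z|^q$;*

*(c) $\|\mathcal K_T(Z)\|\le C(q,\beta)\,|Z|^q\,T^{-\beta}$.*

*Proof.* Let $x^k_t=(t+t_0)^{p\beta}\rho_k(X_t)_{kk}$, and define $z^k$ from $Z$ in the same way. Lemma 13 gives
$$\langle X,P\mathcal K(Z)P\rangle\le\sum_kP_{kk}^2\,\Sigma_{\rho_k}(x^k,z^k),$$
and the same holds with $I$ in place of $P$. Part (a) follows from Lemma 14, since $(1+\eta)(1-2\eta)$ and $(1+\eta)(1-\eta)^2(1+\eta^2)$ are both at most $1-\eta$.

Applying Lemma 14 to the sequence $x/\sum x_t+z/\sum z_t$ shows that $\Sigma_\rho(x,z)\le4(\sum x_t)^{1-q}(\sum z_t)^q$. Hölder's inequality in $k$ then gives (b).

For (c), let $v$ be a unit vector, $\gamma=\beta/(1-q)<1$, and $\nu_{k,s}=\rho_k(1-\rho_k)^{2(T-1-s)}\le\rho_k$. Lemma 13 with $X=vv^\top$, followed by Hölder's inequality, gives
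$$v^\top\mathcal K_T(Z)v\le\sum_{k,s}\nu_{k,s}\,(v_k^2)^{1-q}(Z_s)_{kk}^q\le|Z|^q\Big(\sum_kv_k^2\sum_s\nu_{k,s}(s+t_0)^{-\gamma}\Big)^{1-q}.$$
For fixed $k$, the weights $\nu_{k,s}$ are nondecreasing in $s$ and sum to at most $1$. By Chebyshev's sum inequality, the inner sum is at most $\frac1{T+1}\sum_{i=1}^{T+1}i^{-\gamma}\le T^{-\gamma}/(1-\gamma)$. ∎

### 4.1 Proof of Theorem 4

**Step 1: Splitting the variance.** Fix $0\le t<T$, and write $M=M^{(t)}$ and $F=(I-M)S$. The last term of (1) can only increase if we center at $\eta S$ instead of at $\bar M$. Since $M-\eta S=MP-\eta F$, Young's inequality gives
$$\mathbb E\big[(M-\bar M)N_t(M-\bar M)\big]\preceq(1+\eta)\,P\,\mathbb E[MN_tM]\,P+2\eta H_t,\qquad H_t=\mathbb E[F^\top N_tF].\tag{6}$$
The term $H_t$ is needed only for eigenvalues of $\bar M$ near $1$. Using $S\preceq2\bar M$, we have
$$\mathbb E\,F^\top F\preceq S(I-\bar M)S\preceq4\eta I,\qquad\mathbb E\,FF^\top\preceq2S+2\,\mathbb E[MSM]\preceq6\bar M.\tag{7}$$

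**Step 2: The main term.** Let
$$G=M^{1/2}N_tM^{1/2},\qquad U_t=\bar M^{-1/2}\,\mathbb E\big[M^{1/2}G^pM^{1/2}\big]\,\bar M^{-1/2}.$$
Apply the operator Jensen inequality with $B=\bar M^{-1/2}M^{1/2}$ and $X=G^p$. The choice $\theta=q$ gives
$$\mathbb E[MN_tM]\preceq\bar M^{1/2}U_t^q\bar M^{1/2}.\tag{8}$$
The choice $\theta=1-q$, together with $M\preceq I$, gives
$$\operatorname{tr}(\bar MU_t)\le\mathbb E\operatorname{tr}G^p=\operatorname{tr}\big(N_t\,\mathbb E[M^{1/2}G^{p-1}M^{1/2}]\big)\le\operatorname{tr}\big(N_t\bar M^{1/2}U_t^{1-q}\bar M^{1/2}\big).\tag{9}$$

**Step 3: The remainder.** Let
$$V_t=(\bar M^{-1/2}H_t\bar M^{-1/2})^p,\qquad W_t=\tfrac16\,\bar M^{-1/2}\,\mathbb E[FH_t^pF^\top]\,\bar M^{-1/2}.$$
Since $H_t=SH_tS$ and $\|S\bar M^{-1/2}\|^2\le2$, we have $\operatorname{tr}(\bar MV_t)\le2^p\operatorname{tr}H_t^p$. The first bound in (7) gives $\operatorname{tr}(\bar MW_t)\le\eta\operatorname{tr}H_t^p$. The second lets us apply operator Jensen with $B=(6\bar M)^{-1/2}F$, so
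$$\operatorname{tr}H_t^p=\operatorname{tr}\big(N_t\,\mathbb E[FH_t^{p-1}F^\top]\big)\le6\operatorname{tr}\big(N_t\bar M^{1/2}W_t^{1-q}\bar M^{1/2}\big).\tag{10}$$

**Step 4: Closing the estimates.** Extend $N,U,V,W,H$ by zero at $t=-1$. Let $Z$ be the sequence with $Z_{-1}=I$ and all other terms zero. Unfolding (1) with (6) and (8) gives
$$N_t\preceq(1+\eta)\,P\mathcal K_t(U)P+2\eta\,\mathcal K_t(V)+\mathcal K_t(Z),\qquad0\le t\le T.\tag{11}$$
Put $a=|U|$ and $b=\sum_t(t+t_0)^{p\beta}\operatorname{tr}H_t^p$, which are finite. Step 3 gives $|V|^q\le2b^q$ and $|W|\le\eta b$. By (9), (10), (11) and Lemma 15(a,b),
$$a\le\langle U,N\rangle\le(1-\eta)a+4a^{1-q}\big(4\eta b^q+|Z|^q\big),$$
$$b\le6\langle W,N\rangle\le24(\eta b)^{1-q}\big(2a^q+4\eta b^q+|Z|^q\big).$$
The first inequality yields $a^q\le16b^q+4|Z|^q/\eta$. Substituting into the second,
$$b^q\le24\eta^{1-q}\big(33b^q+9|Z|^q/\eta\big)\le\tfrac12b^q+216\,\eta^{-q}|Z|^q .$$
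Thus $|U|^q$ and $|V|^q$ are at most a constant times $|Z|^q\le t_0^\beta(\operatorname{tr}\bar M)^q$. Applying Lemma 15(c) to (11) at $t=T$ gives $\|N_T\|\le C(\operatorname{tr}\bar M)^qT^{-\beta}$. ∎

## 5 Proofs of the Summation Bounds

A *step density* is a probability density that is a step function with compact support in $(0,\infty)$. We use the elementary properties of $J$ and $\Lambda$ collected in Lemma 16 of Appendix B.

### 5.1 Proof of Lemma 12

Write $J_u(q)=J(u;q,\alpha+q\sigma)$.

**Step 1: One density for all $q$.** For each $q\in[0,1]$, some step density has $J_u(q)>1$. For $0<q<1$ this follows from $\alpha>\alpha(\sigma)$ and Lemma 16(a,b). At the endpoints it follows from Lemma 16(d), since $\alpha>\bar\alpha$ by Proposition 5(ii).

For a step density, $J_u$ is continuous and convex on $\mathbb R$. For $q\in[0,1]$, the map $u\mapsto J_u(q)$ is concave, the endpoint cases being pointwise limits of the others. The minimax theorem of Fan (1953) allows a minimum and a supremum to be exchanged when the function is continuous and convex in a variable ranging over a compact convex set, and concave in a variable ranging over any convex set. Therefore
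$$\sup_u\min_{q\in[0,1]}J_u(q)=\min_{q\in[0,1]}\sup_uJ_u(q)>1 .$$
By continuity, some step density $u_0$ has $J_{u_0}>1$ on an interval $\mathcal I=[-q_0,1+q_0]$ with $q_0>0$.

**Step 2: An interior minimum.** Choose $H$ so that $(e^{-H},e^H)$ contains the closed support of $u_0$. Let $u$ be the density proportional to $u_0+\epsilon\mathbf 1_{[e^{-H},e^H]}$, and let $\epsilon\to0$.

The pairs with $u_0(s)u_0(t)>0$ contribute $J_{u_0}(q)+o(1)$ to $J_u(q)$, uniformly on $\mathcal I$. The value $J_u(1/2)$ stays bounded. The pairs with $s$ to the left of the support of $u_0$ contribute at least a constant times $\epsilon^{-q_0}$ to $J_u(-q_0)$. The pairs with $t$ to the right of that support do the same for $J_u(1+q_0)$. So we can fix $\epsilon$ with
$$J_u>1\ \text{ on }\mathcal I,\qquad J_u(1/2)<\min\{J_u(-q_0),\,J_u(1+q_0)\}.\tag{12}$$

**Step 3: Discretization.** Let $h=H/\ell$. Choose positive integers $d_m$ whose sum is a power of two and which are proportional to $u(\tau_m)$ up to factors $1\pm h$. To obtain them, scale the vector $(u(\tau_m))_m$ to have a large power of two as its sum, and round. As $\ell\to\infty$, we have $\pi_m=(1+o(1))\,h\tau_mu(\tau_m)$ uniformly in $m$. Consequently
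$$\Psi(q):=\sum_{m'<m}a_{mm'}e^{-qY_{mm'}}=\sum_{m'<m}\pi_m\kappa_{mm'}\Big(\frac{\tau_m}{\tau_{m'}}\Big)^{\alpha+q\sigma}\Big(\frac{d_{m'}}{d_m}\Big)^q$$
is, up to a factor $1+o(1)$, a Riemann sum for $J_u(q)$ in the variables $\log s,\log t$. It converges uniformly on $\mathcal I$.

Fix $\ell$ so that $\Psi$ satisfies (12). Then $\Psi$ is nonconstant and has an interior minimizer $q_*$, with $\Psi(q_*)>1$ and $\Psi'(q_*)=0$.

**Step 4: The function $\varphi$.** Let $Y$ take the value $Y_{mm'}$ with probability $a_{mm'}e^{-q_*Y_{mm'}}/\Psi(q_*)$. It has mean zero, is not identically zero, and satisfies $|Y|\le B$ for some $B$. Choose $R$ with $\Psi(q_*)(R-2B)>R$, and put
$$\chi(z)=\max\{R-|z|,0\},\qquad\varphi(z)=e^{-q_*z}\chi(z).$$
Then
$$\sum_{m'<m}a_{mm'}\,\varphi(z+Y_{mm'})=e^{-q_*z}\,\Psi(q_*)\,\mathbb E\chi(z+Y).$$
This is strictly larger than $\varphi(z)$ for every $z\in[-R,R]$:

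* If $|z|<B$, then $\chi(z+Y)\ge R-2B$, and we use the choice of $R$.
* If $B\le|z|<R$, then $z+Y$ stays in a half-line on which $\chi$ is convex. Hence $\mathbb E\chi(z+Y)\ge\chi(z)>0$.
* If $|z|=R$, then $\mathbb E\chi(z+Y)>0=\chi(z)$, because $Y$ takes both signs.

By compactness and the uniform continuity of $\varphi$, the inequality persists on $[-R,R]$ with $\varphi_\zeta$ in the sum, for some $\zeta>0$. Outside this interval it is trivial. ∎

### 5.2 Proof of Lemma 14

Let $u$ equal $x_t$ on the interval $[\rho(t+t_0),\rho(t+t_0+1))$. On the product of the intervals for $s<t$, the kernel in Definition 2 is at least
$$e^{-4\rho}\,(1-1/t_0)\,(1-\rho)^{2(t-1-s)}\Big(\frac{t+t_0}{s+t_0}\Big)^\beta .$$
Each such product has area $\rho^2$, and $J(u;q,\beta)\le\Lambda(q,\beta)\,\rho\sum_tx_t$ by homogeneity. Hence
$$\Sigma_\rho(x,x)\le\frac{e^{4\rho}\Lambda(q,\beta)}{1-1/t_0}\sum_tx_t.\tag{13}$$
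Alternatively, applying Hölder's inequality for each fixed $j=t-1-s$ gives
$$\Sigma_\rho(x,x)\le\sum_{j\ge0}\rho(1-\rho)^{2j}\Big(1+\frac{j+1}{t_0-1}\Big)\sum_tx_t\le\Big(\frac1{2-\rho}+\frac1{\rho(t_0-1)}\Big)\sum_tx_t.\tag{14}$$
Fix $\rho_0>0$ with $e^{4\rho_0}\Lambda(q,\beta)<1$, and take any $\eta\le1/8$ with $e^{4\rho_0}\Lambda(q,\beta)<1-2\eta$. Use (13) for $\rho\le\rho_0$ and (14) for $\rho>\rho_0$. We always have $1/(2-\rho)\le1$. For $\rho\le1-4\eta$ we have $1/(2-\rho)\le1/(1+4\eta)<1-2\eta$. Both claims follow for large $t_0$. ∎

## 6 Conclusions

We found the exact last-iterate exponent of stochastic contraction processes under any polynomial bound on the rank, trace or dimension. For Kaczmarz steps it lies between $0.77$ and $0.78$. Identical distribution is therefore essential for the $O(1/T)$ rate, even when the objective never changes and there are only logarithmically many unknowns. Our bounds match up to a factor $T^{o(1)}$, and we leave this factor undetermined.

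## Appendix A. Additional Related Work

**Identically distributed steps.** Dereziński and Dong (2026b) prove an operator inequality that gives $\mathbb E\|\Delta_T\|^2_{\bar M}\le3\|\Delta_0\|^2/(T+1)$ in the i.i.d. case. Schliserman and Koren (2026) extend the $O(1/T)$ rate to larger step sizes, and obtain $O(\log^3T/T)$ for smooth convex losses. Both proofs rely on the fact that deleting updates yields a shorter run of the same process. Theorem 3 shows that a common mean cannot replace this property.

**Lower bounds.** The closest construction is the one of Dereziński and Dong (2026a, Section 3.2) for their recursion. It also uses eigenvalues at all scales and an induction on an unfolded sum. Their recursion has a maximum where (2) has a cell average, and controlling this averaging with few coordinates is the main difficulty here. Timing perturbations so that they accumulate at the last iterate appears in the non-smooth lower bounds of Harvey et al. (2019).

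**Techniques.** The selection of cells in Lemma 11 is systematic sampling (Madow, 1949). Step 4 of Section 5.1 combines Cramér's exponential tilting with a compactly supported subsolution, a standard device for spreading speeds (Weinberger, 1982). Huang et al. (2020) use Schatten norms to study concentration of products of independent matrices. The proof of Proposition 5(ii) is a Schur test.

## Appendix B. Properties of $\Lambda$ and Connection with $L_\beta$

**Lemma 16.** *Let $0<q<1$ and $\beta\ge0$.*

*(a) The supremum defining $\Lambda(q,\beta)$ may be restricted to step densities.*

*(b) If $\Lambda(q,\beta)\le1$, then $\Lambda(q,\beta')<1$ for $0\le\beta'<\beta$, and $\alpha(\sigma)\ge\beta-q\sigma$.*

*(c) If $\beta+q\ge1$, then $\Lambda(q,\beta)=\infty$.*

*(d) If $\beta>\bar\alpha$, some step density has $J(u;0,\beta)>1$. If $\beta>0$, some step density has $J(u;1,\beta)>1$.*

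*Proof.* (a) By monotone convergence and homogeneity, we may assume that $u$ is bounded with compact support in $(0,\infty)$. Approximate it boundedly almost everywhere by step functions, and use dominated convergence.

(b) Hölder's inequality for each fixed $t-s$ gives $\Lambda(q,0)\le1/2$. A second application gives $\Lambda(q,\theta\beta)\le\Lambda(q,0)^{1-\theta}\Lambda(q,\beta)^\theta<1$ for $0\le\theta<1$.

(c) Take $u(s)=1/(s\log(1/\epsilon))$ on $(\epsilon,1)$ and $u=1$ on $(1,2)$. Then $\int u=2$, while $J(u;q,\beta)\ge e^{-4}\log^{1-q}(1/\epsilon)$.

(d) Choose $\theta$ with $L_\beta(\theta)>1$. For small $\epsilon$, the integral $\int_\epsilon^te^{-2(t-s)}(t/s)^\beta ds$ exceeds $1+\epsilon$ for all $t\in[\theta,\theta+\epsilon]$. Take a step density that is positive on $[\epsilon,\theta+\epsilon]$ and has nearly all its mass in $[\theta,\theta+\epsilon]$.

For the second claim, spread mass $1/2$ uniformly on each of $(\epsilon,2\epsilon)$ and $(1,2)$. Then $J(u;1,\beta)\ge\frac12e^{-4}(2\epsilon)^{-\beta}$. ∎

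**Proof of Proposition 5(ii).** Fix $\sigma$ and put $\beta=\bar\alpha+q(\sigma+1)$, with $q>0$ so small that $\beta+q\le0.8$. We show that $\Lambda(q,\beta)\le1$ for small $q$. Lemma 16(b) then gives $\alpha(\sigma)\ge\bar\alpha+q$.

Let $\omega(s)=Ks$ for $s\le0.01$ and $\omega(s)=1$ otherwise, where $K\ge1$ is chosen below. The AM–GM inequality gives
$$u(t)^{1-q}u(s)^q\le\omega(s)^{-q}u(t)+q\,\omega(s)^{1-q}u(s).$$
Jensen's inequality gives $\int_s^\infty e^{-2(t-s)}(t/s)^\beta dt\le\frac12(1+\frac1{2s})^\beta$. Hence $\Lambda(q,\beta)\le\sup_t\,(A(t)+B(t))$, where
$$A(t)=\int_0^te^{-2(t-s)}(t/s)^\beta\omega(s)^{-q}\,ds,\qquad B(t)=\frac q2\,\omega(t)^{1-q}\Big(1+\frac1{2t}\Big)^\beta .$$

For $t\le0.01$, we have $A(t)\le5t^{1-q}\le1/2$ and $B(t)\le qK$. For $t>0.01$, we have $B(t)\le26q$. For $t\ge1$, we have $A(t)\le L_{0.8}(t)$, which tends to $1/2$. So $A(t)\le3/4$ beyond some absolute constant $t_1$.

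On the remaining interval $[0.01,t_1]$, Taylor expansion in $q$ gives, uniformly in $t$,
$$A(t)\le L_{\bar\alpha}(t)+q\,(C-c\log K)+O_{K,\sigma}(q^2),$$
where $c,C>0$ depend only on $\sigma$. Choose $K$ with $C-c\log K\le-27$. Since $L_{\bar\alpha}\le1$, we obtain $A+B\le1$ everywhere once $q$ is small enough.

For the limit, fix $\alpha>\bar\alpha$ and a step density with $J(u;0,\alpha)>1$. The convex function $q\mapsto J(u;q,\alpha+q\sigma)$ has derivative $c_1+c_2\sigma$ at zero, with $c_2>0$. For large $\sigma$ it therefore exceeds $1$ for all $q\ge0$. Since $J$ increases with $\beta$, this gives $\alpha(\sigma)\le\alpha$. ∎

The next criterion extends the ODE method of Dereziński and Dong (2026a). At $q=0$, equality in it is their equation $L_\beta'=1-(2-\beta/t)L_\beta$.

**Lemma 17** (ODE criterion). *Suppose that $X:(0,\infty)\to(0,1)$ is continuously differentiable and that, with $Y=1-X$,*
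$$\big(q+(1-2q)Y\big)X'\ \ge\ \Big(\frac\beta t-2\Big)XY+(1-2q)Y+q^2.\tag{15}$$
*Then $\Lambda(q,\beta)\le1$.*

*Proof.* Let $u$ be a step density, $p=1/q$, and $F(t)=\int_0^te^{-2(t-s)}(t/s)^\beta u(s)^qds$. Then $J(u;q,\beta)=\int Fu^{1-q}$, and $F'=(\beta/t-2)F+u^q$ almost everywhere.

Put $x=X/(1-q)$, $v=(F/x)^p$, and $V=xYv=Yx^{1-p}F^p$. Differentiating,
$$V'=V\Big(p\Big(\frac\beta t-2\Big)-\frac{X'}Y-(p-1)\frac{X'}X\Big)+pY\,v^{1-q}u^q .$$
By AM–GM, $p\,v^{1-q}u^q\le u+(p-1)v$ and $Fu^{1-q}=x\,v^qu^{1-q}\le Xu+qxv$. Adding these gives
$$V'+Fu^{1-q}\le u-\frac{v}{q(1-q)}\Big[\big(q+(1-2q)Y\big)X'-\Big(\frac\beta t-2\Big)XY-(1-2q)Y-q^2\Big]\le u .$$
Since $V\ge0$ and $V$ vanishes near zero, integration gives $J(u;q,\beta)\le1$. ∎

## Appendix C. Explicit Calculations for $\alpha_\star$

The two lemmas below prove Proposition 5(i).

**Lemma 18.** *We have $\Lambda(0.05,\,0.77)<1$ and $\alpha_\star>0.77$.*

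*Proof.* The function $S(w)=1.38+3.645w-0.0055/w^2$ is increasing and has a single zero $w_0\in(0,1)$. Define $X(t)$ parametrically by
$$X=1-w^2,\qquad t=\frac{1-w^2}{S(w)},\qquad w_0<w<1 .$$
The map $w\mapsto t$ is a diffeomorphism onto $(0,\infty)$, and $X'(t)=S^2/A$, where $A=S+(1-w^2)S'(w)/(2w)>0$. For $q=0.05$ and $\beta=0.77$, inequality (15) becomes $E(w)\ge0$, with
$$E(w)=(0.05+0.9w^2)\,S^2-A\,\big(0.77w^2S-1.1w^2+2w^4+0.0025\big).$$
We compare the polynomial $w^4E(w)$ with $\Pi(w)=(w-0.123)^2(w-0.467)^2Q(w)$, where
$$Q(w)=0.00334+0.0685w+0.769w^2+3.033w^3-0.219w^4-3.645w^5 .$$

| Power of $w$ | Coefficient in $w^4E$ (exact) | Coefficient in $\Pi$ (rounded up) |
|---|---|---|
| 0 | $0.000011055$ | $0.00001103$ |
| 1 | $0$ | $-0.0000003$ |
| 2 | $-0.00054516$ | $-0.000559$ |
| 3 | $-0.0142792875$ | $-0.01434$ |
| 4 | $0.0725409$ | $0.07225$ |
| 5 | $0.5691211875$ | $0.56813$ |
| 6 | $-2.663246375$ | $-2.66427$ |
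| 7 | $1.6041645$ | $1.60386$ |
| 8 | $4.082302875$ | $4.0821$ |
| 9 | $-3.645$ | $-3.645$ |

The table shows that $w^4E(w)>\Pi(w)$ for $w\ge0$. On $(0,1]$ we have $Q(w)\ge w^3Q(1)=0.00984\,w^3>0$, so $E>0$ on the compact interval $[w_0,1]$. The same $X$ therefore satisfies (15) for some $\beta$ slightly above $0.77$. Lemmas 17 and 16(b) give both claims. ∎

**Lemma 19.** *We have $\Lambda(q,\,0.78)>1$ for all $0<q<1$, and hence $\alpha_\star\le0.78$.*

*Proof.* By Lemma 16(c), we may assume $q<0.22$. Let $t_1=0.35$ and $t_2=1.1$. Take $u(t)=e^{-4}(t/t_1)^{-0.8}$ on $(0,t_1)$, $u=1$ on $[t_1,t_2]$, and $u=0$ elsewhere. Then
$$\int u=0.75+1.75e^{-4}<0.7821 .$$
Define
$$\Phi=\int_{t_1}^{t_2}e^{-2(t-t_1)}(t/t_1)^{0.78}\,dt,\qquad m(\gamma)=\int_0^{t_1}(t/t_1)^{-0.8}L_\gamma(t)\,dt .$$
Put $\gamma=0.78+0.8q$. Splitting the double integral according to the positions of $s$ and $t$ relative to $t_1$ gives
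$$\mathcal J(q):=J(u;q,0.78)=\int_{t_1}^{t_2}L_{0.78}(t)\,dt+\Phi\,\big(e^{-4q}L_\gamma(t_1)-L_{0.78}(t_1)\big)+e^{-4}m(\gamma).$$
We evaluate these terms by termwise integration and differentiation of the exponential series and of
$$L_\gamma(t)=\sum_{n\ge0}\frac{(-2)^n\,t^{n+1}}{(1-\gamma)(2-\gamma)\cdots(n+1-\gamma)} .$$
At $q=0.05$, that is $\gamma=0.82$, the following values hold with error below $10^{-4}$:
$$\int_{t_1}^{t_2}L_{0.78}\approx0.7886,\qquad L_{0.78}(t_1)\approx0.9125,\qquad\Phi\approx0.6125,$$
$$L_\gamma(t_1)\approx1.0918,\qquad\partial_\gamma L_\gamma(t_1)\approx5.4618,\qquad m(\gamma)\approx0.4182,\qquad m'(\gamma)\approx2.2110 .$$
They give $\mathcal J(0.05)>0.7845$ and
$$\mathcal J'(0.05)=e^{-0.2}\,\Phi\,\big(0.8\,\partial_\gamma L_\gamma(t_1)-4L_\gamma(t_1)\big)+0.8\,e^{-4}m'(\gamma)\in(0,\ 0.035).$$
Since $\mathcal J$ is convex, it lies above its tangent at $0.05$. For $0<q<0.22$ we conclude that
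$$\mathcal J(q)>0.7845-0.05\cdot0.035>0.7821>\int u .$$
Normalizing $u$ gives $\Lambda(q,0.78)>1$. As $\Lambda$ increases with $\beta$, it follows that $\alpha_\star\le0.78$. ∎
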